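# The Certifiable Calibration Error of a Risk Score with Survival Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the calibration error of a risk score can be demonstrated from right-censored validation data, when censoring is independent of the outcome given the score but no numerical smoothness bound is available. Without censoring, all of it can. With censoring, the answer is in general a smaller quantity, given in closed form by the complete-case risk and the isotonic regression of the event indicator on follow-up time. No valid lower confidence bound improves on this quantity at any sample size. A simple bound that uses no censoring weights is valid in finite samples and converges to it, at the $\sqrt n$ rate under a Lipschitz condition. We also determine exactly which miscalibrated scores a valid test can detect, with or without a known lower bound on the probability of complete follow-up.

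## 1. Introduction

A finding that a clinical risk score is miscalibrated can change treatment guidelines, so it matters which assumptions the finding rests on. Let $R\in[0,1]$ be the predicted probability that an event time $T$ falls before a landmark time, which we scale to be 1. Yadlowsky et al. (2019) proposed to measure miscalibration by

$$\theta=\mathbb E[w(R)\{R-\gamma(R)\}^2],\qquad \gamma(r)=P(T\le 1\mid R=r),$$

for a weight function $w$. Their confidence intervals assume that the censoring time $C$ satisfies $T\perp\!\!\!\perp C\mid R$, and that the conditional laws of $T$ and $C$ are smooth in the score. The guarantee is asymptotic at each fixed law, and the smoothness constants are not specified.

For uncensored outcomes, smoothness is needed to show that $\theta$ is small (Lee et al., 2023; Sun et al., 2024), but not to show that it is large. Binning gives lower bounds (Kumar et al., 2019), and there are tests of calibration valid in finite samples (Henzi et al., 2023; Chatterjee and Barber, 2026). We ask what remains of this under censoring. *What is the best lower confidence bound for $\theta$ that is valid whatever the smoothness constants are?*

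Earlier work suggests that conditional independence may be of no use here. It does not by itself support uniform inference with continuous covariates (Robins and Ritov, 1997), and it cannot be tested (Shah and Peters, 2020). Candès et al. (2023) showed that a lower prediction bound for $T$ that is valid under this assumption alone must also be valid for $\min(T,C)$. One might therefore expect to be left with the worst-case bounds for dependent censoring (Peterson, 1976; Komiyama and Matsuda, 2026). We find that the answer lies, in general, strictly between those bounds and $\theta$.

**Technical Significance** We compute the answer $\theta^-$ at every law with densities, attain it (Theorem 1), and prove that it cannot be exceeded (Theorem 2). Theorem 3 gives an explicit necessary and sufficient condition for miscalibration to be detectable. To our knowledge, none of these limits was known.

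Several ingredients are borrowed. One-sided inference through an envelope of a functional goes back to Donoho (1988). Hiding a mixture in a continuous covariate is the device of Robins and Ritov (1997) and Barber (2020). Measuring miscalibration by a gain in Brier score is standard (Dimitriadis et al., 2021), and Kato (2026) obtains sharp calibration certificates by duality in a setting without labels. The new step is to identify the adjustments of a score whose gain remains valid evidence under unknown censoring, and to construct least favorable laws showing that they exhaust the evidence.

**Clinical Relevance** Suppose that hazards are constant, the true risk is 10%, and half of the patients would be followed to the landmark. Then predictions from about 7.3% to 13.9% cannot be refuted without a further assumption. Predictions outside this range can be refuted with no model for censoring and no smoothness. A validation study can thus separate the miscalibration that follows from its censoring assumption from the part that also relies on smoothing.

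## 2. Methods

Let $T,C>0$, and truncate $C$ at 1, so that $C=1$ means complete follow-up. We observe $n$ independent copies of $O=(R,U,\Delta)$, where $U=\min(T,C)$ and $\Delta=\mathbf 1_{\{T\le C\}}$. The outcome $Y=\mathbf 1_{\{T\le1\}}$ is known when $D=\max(\Delta,\mathbf 1_{\{U=1\}})$ equals 1. We take $w$ to be bounded, and scale it so that $0\le w\le1$.

Let $Q_r$ be the law of $(U,\Delta)$ given $R=r$. Suppressing $r$, write

$$A(t)=Q_r(U\le t,\Delta=1),\qquad B(t)=Q_r(U\le t,D=0),$$

and $a=A(1)$, $b=B(1)$, $s=1-a-b$. We also use $A$ and $B$ for the corresponding measures.

### 2.1. The certifiable error and its interpretation

Define

$$\gamma^-(r)=\sup_t Q_r(\Delta=1\mid U\ge t),\qquad \gamma^+(r)=Q_r(\Delta=1\mid D=1)=\frac a{a+s}.$$

The supremum is over conditioning events of positive probability, and $\gamma^+=1$ if $a+s=0$. The complete-case risk $\gamma^+$ is known to be biased upwards (Viallon et al., 2007). When $T\perp\!\!\!\perp C\mid R$, we have $\gamma^-\le\gamma\le\gamma^+$. We call $[\gamma^-(r),\gamma^+(r)]$ the *blind interval* at $r$.

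Let $\mu(U,R)$ be the least squares approximation to $\Delta$ by bounded functions that are nondecreasing in $U$. This isotonic regression runs along follow-up time, separately at each score, and its largest value is $\gamma^-(R)$. The *certifiable calibration error* is

$$\boxed{\ \theta^-=\mathbb E\Big[w(R)\Big\{\big(\mu(U,R)-R\big)_+^2+D\,\big(R-\gamma^+(R)\big)_+^2\Big\}\Big].\ }\tag{1}$$

The first term measures demonstrable under-estimation, and the second measures demonstrable over-estimation. For positive $w$, $\theta^-=0$ exactly when $R$ lies in its blind interval almost surely. Without censoring, $\mu=\gamma^\pm=\gamma$ and $\theta^-=\theta$.

### 2.2. Estimator

Let $\mathcal K$ be the class of adjustments

$$f(O)=h(U,R)-D\,g(R),$$

where $h$ and $g$ take values in $[0,1]$ and $h$ is nondecreasing in its first argument. The gain in Brier score from replacing $R$ by $R+f$, *counting censored subjects as non-events*, is

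$$\xi_f=w(R)\{(\Delta-R)^2-(\Delta-R-f)^2\}=w(R)\{2f(\Delta-R)-f^2\}.$$

We show in Appendix A that $\theta^-=\max_{f\in\mathcal K}\mathbb E\xi_f$. This suggests a two-step procedure. Take $n=2m\ge4$, and divide $[0,1]$ into $J$ equal bins.

In the first step, use $m$ observations to fit two adjustments in each bin, with weights $w(R_i)$:

- $h_j(U)$, the positive part of the isotonic regression of $\Delta_i-R_i$ on $U_i$, extended as a nondecreasing step function;
- $-g_jD$, where $g_j$ is the positive part of the mean of $R_i-\Delta_i$ among subjects with $D_i=1$.

Fits with no data are set to zero. In each bin, keep the adjustment with the larger empirical gain, and call the result $\widehat f$.

In the second step, compute the mean $\bar\xi$ and the unbiased sample variance $\widehat\sigma^2$ of $\xi_{\widehat f}$ on the other $m$ observations. Report

$$\widehat L=\bar\xi-\widehat\sigma\sqrt{\frac{2\log(2/\alpha)}m}-\frac{28\log(2/\alpha)}{3(m-1)}.$$

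### 2.3. Validity, asymptotic properties and optimality

Write $H^2(Q,Q')=\int(\sqrt{\mathrm dQ}-\sqrt{\mathrm dQ'})^2$. We use the following conditions on the true law $P$.

**Assumption 1** *$T\perp\!\!\!\perp C\mid R$.*

**Assumption 2** *$R$ has a density. For almost every score, $A$ and $B$ are absolutely continuous and $s>0$.*

**Assumption 3** *For some $K<\infty$, $H(Q_r,Q_{r'})\le K|r-r'|$ for all $r,r'$.*

Coverage uses only Assumption 1. Assumption 3 holds, for example, if $s$ and the densities of $A$ and $B$ are uniformly Lipschitz in $r$ and bounded away from zero. The procedure does not use $K$.

**Theorem 1** *Let Assumption 1 hold.*

*(i) We have $\theta^-\le\theta$, and $P(\widehat L\le\theta^-)\ge1-\alpha$ for every $m$ and $J$.*

*(ii) Under Assumption 2, if $J\to\infty$ and $J/n\to0$, then $\widehat L\to\theta^-$ in probability.*

*(iii) Under Assumption 3, if $J\asymp n^{1/4}$, then $\widehat L-\theta^-=O_P(n^{-1/2})$.*

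For $0\le\epsilon<1$, let $\mathcal P_\epsilon$ be the laws that satisfy Assumption 1 and give $C=1$ conditional probability at least $\epsilon$ at every score. Let $\mathcal S_\epsilon$ consist of the laws $P'\in\mathcal P_\epsilon$ such that:

- $R$ has the same distribution as under $P$;
- $\inf_rP'(C=1\mid R=r)>0$;
- $P'(T\le t\mid R=r)$ and $P'(C\le t\mid R=r)$ have bounded derivatives of every order on $(t,r)\in(0,1)\times[0,1]$.

Every law in $\mathcal S_0$ meets the conditions that Yadlowsky et al. (2019) place on $T$ and $C$.

**Theorem 2** *Let $P$ satisfy Assumptions 1 and 2, and fix any $n$. If a possibly randomized statistic $L$ satisfies $P'\{L\le\theta(P')\}\ge1-\alpha$ for all $P'\in\mathcal S_0$, then*

$$P(L>\theta^-)\le\alpha.$$

*Likewise, an upper confidence bound valid over $\mathcal S_0$ falls below*

$$\theta^+=\mathbb E\big[w(R)\{D(\Delta-R)^2+(1-D)\max(R,1-R)^2\}\big]$$

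*with probability at most $\alpha$.*

The proofs are in Appendices A and B. The upper limit is the worst-case Brier score, as in Komiyama and Matsuda (2026). It is also attainable, because it is the mean of a bounded observable variable and $\theta\le\mathbb E[w(R)(Y-R)^2]\le\theta^+$.

Theorem 2 applies at each $P$, however regular. In particular, if a lower confidence bound is consistent for $\theta$ at one such law with $\theta^-<\theta$, then its worst-case coverage over $\mathcal S_0$ tends to zero. To see this, apply the theorem with $\alpha$ equal to the worst-case non-coverage. This is compatible with asymptotic coverage at each fixed law.

The quantity $\theta^-$ has a second meaning, which involves no confidence bounds. Suppose that censoring becomes ignorable only after conditioning on some unrecorded variable $Z$.

**Proposition 1** *Under Assumptions 1 and 2,*

$$\theta^-=\min\mathbb E\big[w(R)\{R-\Pr(T\le1\mid R,Z)\}^2\big],$$

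*where the minimum is over all laws of $(R,T,C,Z)$ that reproduce the law of $O$ and satisfy $T\perp\!\!\!\perp C\mid(R,Z)$.*

### 2.4. Testing with a known follow-up probability

The least favorable laws in Theorem 2 have very little complete follow-up at some scores. One may suspect that a known lower bound $\epsilon$ on follow-up would remove the blind interval. We can determine its effect exactly. Set $\gamma_0^\pm=\gamma^\pm$, and for $0<\epsilon<1$ let

$$\gamma^-_\epsilon=\max\left\{1-\frac s\epsilon,\ \sup_{0\le t\le1}\frac{a-(1-\epsilon)A(t)}{1-B(t)-(1-\epsilon)A(t)}\right\},\qquad
\gamma^+_\epsilon=\inf_{0\le t\le1}\frac{A(t)+\{a-A(t)\}/\epsilon}{1-B(t)}.\tag{2}$$

Call a law *calibrated* if $\gamma(R)=R$ almost surely.

**Theorem 3** *Let $0\le\epsilon<1$, and let $P\in\mathcal P_\epsilon$ satisfy Assumption 2.*

*(i) If $\gamma_\epsilon^-(R)\le R\le\gamma^+_\epsilon(R)$ almost surely, then for every $n$, every test of level $\alpha$ over the calibrated laws in $\mathcal S_\epsilon$ has power at most $\alpha$ against $P$.*

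*(ii) There is a sequence of tests, depending only on $\epsilon$ and $\alpha$, that has level $\alpha$ over all calibrated laws in $\mathcal P_\epsilon$, and whose power against $P$ tends to one whenever the condition in (i) fails.*

The proof is in Appendix C.

## 3. Examples

### 3.1. Constant hazards

At a given score, let the event and censoring hazards be $-\log(1-\gamma)$ and $-\log q$. Then

$$s=q(1-\gamma),\qquad a=(1-s)\frac{\log(1-\gamma)}{\log s}.$$

Since $Q_r(\Delta=1\mid U\ge t)$ decreases in $t$, we have $\mu\equiv\gamma^-=a$. Table 1 compares the blind interval with the Peterson interval $[a,1-s]$. Conditional independence removes most of the uncertainty at the upper end.

**Table 1:** Intervals for a true risk of 10% under constant hazards.

| Follow-up probability $q$ | Blind interval (%) | Peterson interval (%) |
|---|---|---|
| 0.9 | 9.5 to 10.5 | 9.5 to 19.0 |
| 0.7 | 8.4 to 11.8 | 8.4 to 37.0 |
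| 0.5 | 7.3 to 13.9 | 7.3 to 55.0 |
| 0.3 | 5.9 to 17.9 | 5.9 to 73.0 |

Here $A$ and $B$ are proportional, so the extrema in (2) occur at $t=0$ or $t=1$. For $0<\epsilon\le q$, this gives

$$\gamma_\epsilon^-=\max(a,1-s/\epsilon),\qquad\gamma^+_\epsilon=\gamma^+.$$

The best possible follow-up bound, $\epsilon=q$, makes all under-estimation detectable. It does not reduce the range of undetectable over-estimation at all.

### 3.2. A published simulation design

Yadlowsky et al. (2019) take $R$ uniform, $T$ uniform on $[1-\gamma(R),2-\gamma(R)]$, and censoring uniform on $[0,8/3]$, with $\gamma(r)=r-kr(1-r)$. Then $a=\gamma(10+3\gamma)/16$ and $s=10(1-\gamma)/16$. For $w=1$ and $0\le k\le1$, we obtain $\theta=k^2/30$ and

$$\theta^-=\int_0^1\frac{10+3\gamma(r)^2}{16}\left(r-\frac{\gamma(r)\{10+3\gamma(r)\}}{10+3\gamma(r)^2}\right)_+^2\mathrm dr.$$

Numerical integration gives $\theta^-/\theta\approx0.07$ at $k=0.15$ and $\theta^-/\theta\approx0.25$ at $k=0.3$.

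## 4. Discussion

Censoring makes smoothness relevant even for showing that a score is miscalibrated, and $\theta^-$ measures exactly how much can be shown without it. The bound $\widehat L$ can be reported beside a kernel estimate of $\theta$. Its bins affect its power but never its coverage.

The loss can be avoided with more information. Our least favorable laws oscillate rapidly in the score, so a numerical bound on their derivatives would exclude them. Alternatively, a study can record the potential censoring time of every subject, as in Candès et al. (2023). Subjects with $C=1$ then form an uncensored sample with the same calibration curve.

One limitation is that the optimality results concern continuous scores. Another is that, for known $\epsilon>0$, we characterize detectability but do not give a closed form for the best lower confidence bound.

# Supplementary materials

## Appendix A. Proof of Theorem 1

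Write $\mathbb E_r$ for expectation given $R=r$. Statements at a fixed $r$ hold for almost every score.

The functions $h(U,R)\in[0,1]$ that are nondecreasing in $U$ form a closed convex subset of $L^2$, and clipping to $[0,1]$ can only improve an approximation to $\Delta$. Hence $\mu$ exists. Perturb it in the directions $k(R)h(U,R)$ and $\pm k(R)\psi(\mu)$, with $k\ge0$ bounded and $\psi$ Lipschitz. This gives the usual properties of isotonic regression:

$$\mathbb E_r[(\Delta-\mu)h]\le0\ \text{ for bounded nondecreasing }h,\qquad \mathbb E_r[\Delta\mid\mu]=\mu.\tag{3}$$

The first property, with $h=\mathbf 1_{\{U\ge t\}}$, gives $\gamma^-\le\operatorname{ess\,sup}\mu$. The second, applied to the upper intervals $\{\mu>v\}$, gives the reverse inequality. We take a version with $\mu\le\gamma^-$ everywhere. If $s>0$, then $\mu(1,r)=\gamma^-(r)$.

**Lemma A.1** *Suppose $T\perp\!\!\!\perp C\mid(R,Z)$, and let $p=\Pr(Y=1\mid R,Z)$. For every $f\in\mathcal K$,*

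$$\mathbb E[f(\Delta-p)\mid R,Z]\le0\qquad\text{and}\qquad\mathbb E\xi_f\le\mathbb E[w(R)(p-R)^2].$$

**Proof** We have the pointwise inequalities

$$h(U,R)(\Delta-p)\le h(C,R)(Y-p),\qquad D(\Delta-p)\ge\mathbf 1_{\{C=1\}}(Y-p).$$

For the first, $\Delta=1$ implies $Y=1$ and $U\le C$, while $\Delta=0$ implies $U=C$. The second is an equality if $C=1$, and its left side is $\Delta(1-p)\ge0$ otherwise. Both right sides have conditional mean zero, which proves the first claim. The second claim follows from

$$2f(\Delta-R)-f^2\le2f(\Delta-p)+(p-R)^2.\qquad\blacksquare$$

Taking $Z$ constant, with $f=\mathbf 1_{\{U\ge t\}}$ and $f=-D$, gives $\gamma^-\le\gamma\le\gamma^+$. Define

$$f^*=(\mu-R)_+-D(R-\gamma^+)_+\in\mathcal K.$$

At each score at most one of the two terms is nonzero, so $\theta^-=\mathbb E[w(R)f^{*2}]$. Let $\Phi_r(f)=\mathbb E_r[2f(\Delta-r)-f^2]$.

**Lemma A.2** *We have $\Phi_r(f^*)=\mathbb E_rf^{*2}$, and $\Phi_r(f^*)-\Phi_r(f)\ge\mathbb E_r(f-f^*)^2$ for every $f\in\mathcal K$.*

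**Proof** Put $e=\Delta-r-f^*$. By expanding the squares, it suffices to show that $\mathbb E_r[ef^*]=0$, that $\mathbb E_r[eD]\ge0$, and that $\mathbb E_r[eh]\le0$ for bounded nondecreasing $h\ge0$. Since $r+f^*\ge\mu$, we have $e\le\Delta-\mu$, and the last inequality follows from (3).

If $r\le\gamma^+$, then $e=\Delta-\max(\mu,r)\ge\Delta-\gamma^+$, so $\mathbb E_r[eD]\ge0$. Also $ef^*=(\Delta-\mu)(\mu-r)_+$ has mean zero by (3).

If $r>\gamma^+$, then $eD=D(\Delta-\gamma^+)$ has mean zero, and $f^*$ is a multiple of $D$. ∎

**Verifying (i) coverage** The lemmas give $\max_{\mathcal K}\mathbb E\xi_f=\theta^-\le\theta$. Theorem 4 of Maurer and Pontil (2009) states that, for $m$ i.i.d. variables in $[0,1]$ with sample variance $v$, with probability at least $1-\alpha$ the expectation exceeds the sample mean by at most

$$\sqrt{2v\log(2/\alpha)/m}+7\log(2/\alpha)/\{3(m-1)\}.$$

Since $-3\le\xi_f\le1$, we may apply this to $(1-\xi_{\widehat f})/4$, conditionally on the first half of the data. This proves (i).

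**Bounding the approximation error** The fit $\widehat f$ maximizes the empirical gain over the class $\mathcal K_J$ of adjustments that equal either $h_j(U)$ or $-g_jD$ on each bin. Let $\mathcal E(f)=\theta^--\mathbb E\xi_f$ and $\beta_J=\inf_{\mathcal K_J}\mathcal E$.

Write $f_r$ for $f^*$ at score $r$, as a function of $(U,\Delta)$. For two scores $r,r'$, put $\varphi=f_r-f_{r'}$ and

$$S=\{\Phi_r(f_r)-\Phi_r(f_{r'})\}+\{\Phi_{r'}(f_{r'})-\Phi_{r'}(f_r)\}.$$

By Lemma A.2, both braces are nonnegative and $S\ge\int\varphi^2\,\mathrm d(Q_r+Q_{r'})$. Direct expansion and the Cauchy-Schwarz inequality give

$$\begin{aligned}S&=\int\varphi\,(2\Delta-2r-f_r-f_{r'})\,\mathrm d(Q_r-Q_{r'})+2(r'-r)\int\varphi\,\mathrm dQ_{r'}\\&\le\{4\sqrt2\,H(Q_r,Q_{r'})+2|r-r'|\}\sqrt S.\end{aligned}$$

Let $R'$ be a fresh draw from the distribution of scores in the bin containing $R$, and let $\omega_J^2=\mathbb EH^2(Q_R,Q_{R'})$. On each bin, use $f_{r'}$ for a randomly drawn score $r'$ in that bin. Averaging over these draws yields

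$$\beta_J\le64\,\omega_J^2+8J^{-2}.\tag{4}$$

Under Assumption 3, $\omega_J\le K/J$. Under Assumption 2, the square root density of $Q_r$ is a measurable map from $[0,1]$ into a separable Hilbert space. Approximating it in mean square by a continuous map shows that $\omega_J\to0$.

**Verifying (ii) and (iii) convergence** We use two results from van der Vaart and Wellner (1996).

- Theorem 2.7.5: monotone functions into $[0,1]$ have $L^2$ bracketing entropy $O(1/\eta)$ at scale $\eta$, uniformly over probability measures.
- Lemma 3.4.2: for a uniformly bounded class of $L^2$ radius $\delta$ with bracketing entropy integral $\mathcal J$, the expected supremum of the empirical process is $O\{\mathcal J(1+\mathcal J/(\delta^2\sqrt m))\}$.

The gain $\xi_f$ is 4-Lipschitz in $f$. Bracketing within each bin therefore shows that $\{\xi_f-\xi_{f^*}:f\in\mathcal K_J\}$ has entropy $O(J/\eta)$. Lemma A.2 gives $\mathbb E(\xi_f-\xi_{f^*})^2\le16\,\mathcal E(f)$. Hence, with $\mathbb P_m$ the empirical law and $\delta\ge\delta_0=(J/m)^{1/3}$,

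$$\mathbb E\sup_{f\in\mathcal K_J:\,\mathcal E(f)\le\delta^2}|(\mathbb P_m-P)(\xi_f-\xi_{f^*})|\lesssim\delta_0^{3/2}\delta^{1/2}.$$

Set $\delta_1^2=\delta_0^2+\beta_J$, and choose $f_J\in\mathcal K_J$ with $\mathcal E(f_J)\le\delta_1^2$. Let $\delta=2^k\delta_1$ with $k\ge2$. If $\delta^2/4<\mathcal E(\widehat f)\le\delta^2$, comparing $\widehat f$ with $f_J$ forces the supremum to exceed $\delta^2/16$. By Markov's inequality, this has probability $O(2^{-3k/2})$. Summing over $k$ gives

$$\mathcal E(\widehat f)=O_P\{\beta_J+(J/n)^{2/3}\}.$$

Finally, $\widehat L=\theta^--\mathcal E(\widehat f)+O_P(n^{-1/2})$. Together with (4), this proves (ii) and (iii). ∎

## Appendix B. Proof of Theorem 2 and Proposition 1

Consider a random vector $(R,p,V,W)$ with $p\in[0,1]$ and $V,W\in(0,1]$. Given this vector, draw independently

$$T=\begin{cases}V&\text{with probability }p,\\2&\text{otherwise,}\end{cases}\qquad C=\begin{cases}1&\text{with probability }\epsilon,\\W&\text{otherwise.}\end{cases}$$

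We call the vector an *$\epsilon$-representation* of the resulting law of $O$. Its *cost* is $\mathbb E[w(R)(p-R)^2]$. Below, TV is total variation distance, and $P^n$ is the law of $n$ observations.

**Lemma B.1** *Suppose that an observed law $P$ satisfies Assumption 2 and has an $\epsilon$-representation of cost $\vartheta$. For every $n$ and $\eta>0$, there is a random law $P'\in\mathcal S_\epsilon$ such that*

$$\mathrm{TV}(\mathbb E[P'^{\,n}],P^n)\le\eta,\qquad\Pr\{|\theta(P')-\vartheta|>\eta\}\le\eta.$$

*If $p=R$ almost surely, then $P'$ can be taken to be always calibrated.*

**Proof** *Smoothing in time.* Let $\zeta_1,\zeta_2$ be independent of each other and of everything else, with a $C^\infty$ density compactly supported in $(0,1)$. For small $\rho>0$, replace $V$ by $V(1-\rho\zeta_1)$ and $W$ by $W+\rho\zeta_2(1-W)$. If $\epsilon=0$, also replace $\epsilon$ by $\rho$. Given the original vector, $T$ and $C$ remain independent and now have smooth densities on $(0,1)$.

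An observed event remains an event, at time $U(1-\rho\zeta_1)$. An observation with $\Delta=0$ has $T>C$ strictly. It therefore keeps $\Delta=0$, at time $U+\rho\zeta_2(1-U)$, outside an event whose probability vanishes as $\rho\to0$. Affine changes of variable act continuously on $L^1$. By Assumption 2, the new conditional laws $\widetilde Q_r$ thus satisfy

$$\kappa_\rho=\mathbb E\,\mathrm{TV}(\widetilde Q_R,Q_R)\to0.$$

*Hiding the mixture in the score.* Divide $[0,1]$ into $N$ equal cells $I_j$, and let $\pi_N=\max_jP(R\in I_j)$, which tends to zero. Independently for each cell, draw $(p_j,V_j,W_j)$ from its law given $R\in I_j$, choosing arbitrarily for cells of probability zero. At every score $r\in I_j$, let $T$ and $C$ be independent, with the smoothed laws determined by this draw. In the case $p=R$, use $r$ in place of $p_j$. Call the resulting random law $P''$.

The $n$ scores fall in distinct cells with probability at least $1-n^2\pi_N$. Given such scores, averaging over the draws leaves the observations independent. The law of each is within $1/N$ of the average of $\widetilde Q_r$ over its cell. Since $\mathrm{TV}\le H$,

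$$\mathrm{TV}(\mathbb E[P''^{\,n}],P^n)\le n^2\pi_N+n(\kappa_\rho+\omega_N+1/N).$$

The right side is small for small $\rho$ and large $N$.

In the case $p=R$, the law $P''$ is calibrated. Otherwise, $\theta(P'')$ is a sum of independent cell contributions, with variance at most $\pi_N$. Its mean is $\mathbb E[w(R')(p-R')^2]$, where $R'$ is a fresh score from the cell of $R$. This tends to $\vartheta$, because $|R'-R|\le1/N$ and $\mathbb E|w(R')-w(R)|\to0$.

*Smoothing in the score.* Take a smooth partition of unity $\{\chi_j\}$ that agrees with the cell indicators outside a set of scores of probability $\eta'$. Mix the cell laws of $T$ with weights $\chi_j(r)$. Do the same separately for $C$, and keep $T$ and $C$ conditionally independent. The resulting law $P'$ belongs to $\mathcal S_\epsilon$. In the case $p=R$, its risk is $\sum_j\chi_j(r)r=r$. This step changes the sample law by at most $n\eta'$ and $\theta$ by at most $\eta'$, and $\eta'$ is arbitrary. ∎

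**Lemma B.2** *Under Assumptions 1 and 2, $P$ has a 0-representation with $\mathbb E_r(p-r)^2=\mathbb E_rf^{*2}$ for almost every $r$. In particular, its cost is $\theta^-$.*

**Proof** Fix $r$. We construct a joint law of $(T,W)$ for which censoring $T$ at $W$ produces $Q_r$. We then set $p=\Pr(T\le1\mid W)$ and draw $V$ from the law of $T$ given $W$ and $T\le1$, taking $V=1/2$ if $p=0$. The construction uses only explicit formulas and quantile couplings, so it is measurable in $r$.

*Assigning censoring times to the events.* Let $\bar B=B+s\delta_1$, where $\delta_1$ is the point mass at 1. This is the sub-distribution of $U$ on $\{\Delta=0\}$. Since $\mu\le\gamma^+<1$, we can define

$$\mathrm dM=\frac\mu{1-\mu}\,\mathrm d\bar B.$$

For bounded nondecreasing $h\ge0$, the function $h/(1-\mu)$ is also nondecreasing. So (3) gives

$$\int h\,\mathrm dM-\int h\,\mathrm dA=\mathbb E_r\left[h(U)\frac{\mu-\Delta}{1-\mu}\right]\ge0,$$

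with equality for $h=1$. Thus $M$ has mass $a$ and stochastically dominates $A$. The same holds for $M_\lambda=\lambda M+(1-\lambda)a\delta_1$, for $0\le\lambda\le1$.

Place mass $a$ on $\{T\le W\}$ by the quantile coupling of $A$ and $M_\lambda$. Place the remaining mass on $\{T>W\}$, with $W$ distributed as $\bar B$. This produces $Q_r$, whatever values $T$ takes on $\{T>W\}$.

*Assigning the unobserved outcomes.* Let $v_\lambda(c)=\Pr(T\le W\mid W=c)$. For $c<1$,

$$0=v_0(c)\le v_\lambda(c)\le v_1(c)=\mu(c,r).$$

At $c=1$, the value $v_\lambda(1)=M_\lambda\{1\}/(M_\lambda\{1\}+s)$ moves continuously from $\gamma^+$ at $\lambda=0$ to $\gamma^-$ at $\lambda=1$.

On $\{T>W,\ W<1\}$, choose between $T=(1+W)/2$ and $T=2$ with probabilities that make $p=\max\{r,v_\lambda(W)\}$. On $\{T>W=1\}$, set $T=2$, so that $p=v_\lambda(1)$ when $W=1$. There are three cases.

- If $r\ge\gamma^+$, take $\lambda=0$. Then $p=\gamma^+$ on $\{W=1\}$, which has probability $a+s$, and $p=r$ elsewhere. Hence $\mathbb E_r(p-r)^2=(a+s)(r-\gamma^+)^2$.
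- If $\gamma^-\le r<\gamma^+$, choose $\lambda$ with $v_\lambda(1)=r$. Then $p=r$ everywhere.
- If $r<\gamma^-$, take $\lambda=1$. Then $p=\max\{r,\mu(W,r)\}$, and $W$ has law $\mathrm d\bar B/(1-\mu)$. By (3),
$$\mathbb E_r(p-r)^2=\mathbb E_r\left[(\mu-r)_+^2\frac{1-\Delta}{1-\mu}\right]=\mathbb E_r(\mu-r)_+^2.$$

In each case the value is $\mathbb E_rf^{*2}$. ∎

**Verifying Theorem 2** Apply Lemma B.1 to the representation of Lemma B.2. The coverage of $L$ gives

$$P(L>\theta^-+\eta)\le\mathbb E[P'(L>\theta^-+\eta)]+\eta\le\alpha+2\eta.$$

Letting $\eta\downarrow0$ proves the first claim.

For the second, draw $O$ from $P$. If $D=1$, set $(p,V,W)=(\Delta,U,1)$. If $D=0$, set $(p,V,W)=(\mathbf 1_{\{R\le1/2\}},(1+U)/2,U)$. This is a 0-representation of cost $\theta^+$, and the same argument applies. ∎

**Verifying Proposition 1** The value $\mathbb E\xi_{f^*}=\theta^-$ depends only on the law of $O$. By Lemma A.1, it is a lower bound for every law in the minimum. Lemma B.2 attains it with $Z=(p,V,W)$. ∎

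## Appendix C. Proof of Theorem 3

Suppose first that $\epsilon=0$. Under the condition in (i), $f^*=0$, so Lemma B.2 gives a representation with $p=R$. By Lemma B.1, mixtures of sample laws from calibrated members of $\mathcal S_0$ approximate $P^n$ in total variation. This proves (i). For (ii), take $w=1$ and $J=\lceil n^{1/4}\rceil$, reject when $\widehat L>0$, and apply Theorem 1.

Now let $\epsilon>0$. Clearing denominators in (2), the condition $\gamma_\epsilon^-\le r\le\gamma_\epsilon^+$ becomes

$$\epsilon(1-r)\le s\tag{5}$$

together with, for all $t\in[0,1]$,

$$-(1-\epsilon)(1-r)A(t)\ \le\ r-a-rB(t)\ \le\ \frac{1-\epsilon}\epsilon\{a-A(t)\}.\tag{6}$$

**Verifying that calibrated laws satisfy (5) and (6)** Let $F$ be the conditional distribution function of $T$, with $F(1)=r$. Inequality (5) holds because $s=(1-r)P(C=1\mid R=r)$.

For fixed $F$, both inequalities in (6) are affine in the law of $C$. It therefore suffices to consider $C\sim\epsilon\delta_1+(1-\epsilon)\delta_c$. If $c=1$, the middle term of (6) is zero. If $c<1$, then

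$$a=F(c)+\epsilon\{r-F(c)\},\qquad B(t)=(1-\epsilon)\{1-F(c)\}\mathbf 1_{\{t\ge c\}}.$$

For $t<c$, the middle term is $(1-\epsilon)\{r-F(c)\}\ge0$, and $a-A(t)\ge\epsilon\{r-F(c)\}$. For $t\ge c$, it is $-(1-\epsilon)(1-r)F(c)\le0$, and $A(t)\ge F(c)$. In both cases (6) follows.

**Verifying (ii) detectability** Inequalities (5) and (6) say that the following variables, all in $[-1,1]$, have nonpositive means given $R$:

$$\begin{gathered}\epsilon(1-R)-D(1-\Delta),\\
\Delta-R+\{R(1-D)-(1-\epsilon)(1-R)\Delta\}\mathbf 1_{\{U\le t\}},\\
\epsilon\{R-\Delta-R(1-D)\mathbf 1_{\{U\le t\}}\}-(1-\epsilon)\Delta\mathbf 1_{\{U>t\}}.\end{gathered}$$

Multiply each by $\mathbf 1_{\{R\in I\}}$. Enumerate the products as $\psi_1,\psi_2,\dots$, over rational $t$ and intervals $I$ with rational endpoints. Reject when

$$\max_{k\le n}\mathbb P_n\psi_k>\sqrt{2\log(n/\alpha)/n}.$$

Hoeffding's inequality and a union bound give level $\alpha$. If (5) or (6) fails on a set of scores of positive probability, continuity of $A$ and $B$ implies that $\mathbb E\psi_k>0$ for some $k$. The power then tends to one by the law of large numbers.

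**Verifying (i) undetectability** Fix $0<r<1$ satisfying (5) and (6). We construct a representation with $p=r$.

Taking $t=0$ and $t=1$ in (6) gives $0\le r-a\le rb$. Since $B$ is continuous, there is a smallest $\tau\in[0,1]$ with $rB(\tau)=r-a$. Define the measures

$$G_1=\frac{B|_{(\tau,1)}}{(1-\epsilon)(1-r)},\qquad G_2=\frac{B|_{(0,\tau]}}{1-\epsilon},$$

with total masses $g_1,g_2$. The two sides of (6) give

$$rG_1(0,t]\le A(t),\qquad\epsilon rG_2(t,1]\le a-A(t).\tag{7}$$

The masses satisfy $rg_1=\{a-rs/(1-r)\}/(1-\epsilon)$ and $rg_2=(r-a)/(1-\epsilon)$. Using (5), we obtain

$$g_0:=1-g_1-g_2=\frac{s/(1-r)-\epsilon}{1-\epsilon}\ge0,\qquad rg_1+rg_0+\epsilon rg_2=a.$$

We can therefore split $A$ into its earliest part $A_1$ of mass $rg_1$, a middle part $A_0$ of mass $rg_0$, and its latest part $A_2$ of mass $\epsilon rg_2$. Let the law of $(V,W)$ be the sum of three components:

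1. The quantile coupling of $A_1/r$ and $G_1$. By (7), $V\le W$. This component produces observed events $A_1$ and censored observations $B|_{(\tau,1)}$.
2. The measure with $V$ distributed as $A_0/r$ and $W=1$. It produces events $A_0$ and no censoring before the landmark.
3. The quantile coupling of $A_2/(\epsilon r)$ and $G_2$. By (7), $V\ge W$. Replace $W$ by $(1-\rho)W$, for small $\rho>0$, to make the inequality strict. An event is then observed only when $C=1$. This component produces events $A_2$, and censored observations $B|_{(0,\tau]}$ with their times multiplied by $1-\rho$.

The masses sum to one. We have an $\epsilon$-representation, with $p=R$, of an observed law $P_\rho$ that satisfies Assumption 2 and has the same score distribution as $P$. By Lemma B.1, every test in (i) rejects with probability at most $\alpha$ under $P_\rho$. Since $B$ has a density, $P_\rho\to P$ in total variation as $\rho\to0$. The same bound therefore holds under $P$. ∎
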